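# An extremal property of heaps of classifiers and sharp bounds on probability of overfitting

Claude

*Autonomous unpublished manuscript*

Closing the gap between overfitting bounds and actual overfitting has been a goal of learning theory since [1]. The combinatorial approach [2, 3] counts train/test splits directly, but it gives exact formulas only for special sets of classifiers. Frey and Tolstikhin [4] applied such formulas to general sets by cutting a set into clusters and embedding each cluster into a slice of a ball or into a heap. An embedding is wasteful when the cluster fills a small part of its superset. Concentration inequalities [5–9] need no embedding, but they give exponential estimates of the tail, not its exact worst case. For Gaussian processes the isoperimetric inequality [10] removes this loss: one quantile of the supremum determines the worst case for all higher quantiles. We know of no such result for random splits of a finite set.

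Here we prove one for binary loss. The heap formula turns out to bound the probability of overfitting of *any* set of classifiers with at most $m$ errors each, with no embedding. It suffices that the formula is an upper bound at one point with a larger train sample and a correspondingly larger error allowance, where the probability is easy to estimate. Heaps attain the bound. The proof rests on a generalization of the Kruskal–Katona theorem in the form of Lovász [11]. Its limiting cases give exact versions of Talagrand's inequality for the largest member of a hereditary family inside a random set [5], and of the Margulis–Tillich–Zémor threshold inequality [12, 13].

Let $\mathbb X$ be a set of $L$ objects and $A$ a nonempty set of classifiers, identified with their error vectors in $\{0,1\}^L$. Write $n(a,U)$ for the number of errors of $a$ on $U\subset\mathbb X$, and $[U]^j$ for the family of $j$-element subsets of $U$. The *density* of a subfamily of $[U]^j$ is its size divided by $\binom{|U|}{j}$.

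Fix $\ell,k\ge1$ with $\ell+k=L$. For a train sample $X\in[\mathbb X]^\ell$ put
$$\delta(a,X)=n(a,\mathbb X\setminus X)/k-n(a,X)/\ell .$$
Call $X$ *overfitted* if $\max_{a\in A}\delta(a,X)\ge\varepsilon$, and let $Q_\varepsilon(A)$ be the density of overfitted samples. This number bounds the probability of overfitting of every learning algorithm with values in $A$. It equals that probability for empirical risk minimization when all classifiers have the same number of errors on $\mathbb X$.

Put $s(m)=\lfloor\frac{\ell}{L}(m-\varepsilon k)\rfloor$ and $s_a=s(n(a,\mathbb X))$. Then $\delta(a,X)\ge\varepsilon$ is equivalent to $n(a,X)\le s_a$. Now enlarge the train sample by $t$ objects and allow $t$ more errors on it:
$$Q^t_\varepsilon(A)=\text{the density of }\{X\in[\mathbb X]^{\ell+t}:\ n(a,X)\le s_a+t\text{ for some }a\in A\}.$$
Thus $Q^0_\varepsilon(A)=Q_\varepsilon(A)$, and $Q^t_\varepsilon(A)$ is nondecreasing in $t$. The hypergeometric distribution function is $H_L^{\ell,m}(s)=\sum_{0\le i\le s}\binom mi\binom{L-m}{\ell-i}/\binom L\ell$.

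**Definition 1.** *Let $W\subset\mathbb X$ and $|W|=m+r$ with $r\ge0$. The heap $B(W)$ consists of all classifiers that have exactly $m$ errors, all of them in $W$.*

These are the heaps of [4] without a block of common errors. The least number of errors on $X$ in a heap is $\max(0,|X\cap W|-r)$. So for $s=s(m)\ge0$,
$$Q^t_\varepsilon(B(W))=H_L^{\ell+t,\,m+r}(s+t+r). \tag{1}$$

**Theorem 1 (Heap bound).** *Let every $a\in A$ have at most $m$ errors on $\mathbb X$. Put $s=s(m)$ and $\kappa=m-s$, and assume $s\ge0$ and $\kappa\le k$. Let $t,r$ be integers with $0\le t<\kappa$ and $0\le m+r\le L$. If*
$$Q^t_\varepsilon(A)\le H_L^{\ell+t,\,m+r}(s+t+r), \tag{2}$$
*then*
$$Q_\varepsilon(A)\le H_L^{\ell,\,m+r}(s+r). \tag{3}$$
*For $r\ge0$ the heap gives equality in both (2) and (3). Conversely, suppose that (2) holds with $t\ge1$ and that (3) is an equality with value in $(0,1)$. Then there is a set $W$ of size $m+r$ such that the overfitted samples are exactly those with $|X\cap W|\le s+r$.*

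The assumptions on $s$ and $\kappa$ exclude only trivial cases. If $s<0$, no classifier can overfit. If $\kappa>k$, classifiers with $m$ errors cannot overfit and may be removed.

We derive Theorem 1 from a statement about set systems. Fix integers $c\ge0$ and $j\ge c+1$, and let $L\ge j+1$. We write $S-x$ for $S\setminus\{x\}$.

**Definition 2.** *Let $F\subset[\mathbb X]^j$. The degree $\deg S$ of $S\in[\mathbb X]^{j+1}$ is the number of $x\in S$ with $S-x\in F$. A set of degree $j+1$ is a clique. The family $F$ is $c$-thick if every $S\in[\mathbb X]^{j+1}$ has degree $0$ or at least $c+1$.*

The basic example is $F_W=\{T\in[\mathbb X]^j:|T\setminus W|\le c\}$. Here $\deg S$ equals $j+1$, $c+1$ or $0$ according as $|S\setminus W|$ is less than, equal to, or greater than $c+1$. With $w=|W|$, the density of $F_W$ is
$$g_{L,j}(w)=\binom Lj^{-1}\sum_{i=0}^{c}\binom{L-w}{i}\binom{w}{j-i},$$
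and the density of its cliques is $g_{L,j+1}(w)$. We regard these expressions as polynomials in a real variable $w$ and abbreviate
$$g_L=g_{L,j},\qquad G_L=g_{L,j+1},\qquad d=j-c\ge1 .$$
By Lemma 3 below, $g_L$ maps $[d-1,L-c]$ bijectively onto $[0,1]$.

**Theorem 2 (Kruskal–Katona theorem for thick families).** *Let $F\subset[\mathbb X]^j$ be $c$-thick and have density $g_L(w)$, where $w\in[d-1,L-c]$. Then the density of its cliques is at most $G_L(w)$. For $d\le w\le L-c-1$, equality holds if and only if $w$ is an integer and $F=F_W$ for a set $W$ of size $w$.*

Every family is $0$-thick, so the case $c=0$ is the theorem of Lovász: $\binom wj$ sets span at most $\binom w{j+1}$ cliques. The thickness condition is a two-level form of the condition on boundary degrees used in [12, 13]. The proof averages over all objects, as Keevash's proof of the Lovász theorem does [14]. It also inducts on sections, as the isoperimetric arguments in [15, 16] do. The new ingredient is Lemma 4, which confines the density of every section to exactly the range that occurs for $F_W$.

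**Lemma 3.** *The function $g_L$ increases strictly from $0$ to $1$ on $[d-1,L-c]$, and $G_L$ does so on $[d,L-c]$. The function $R_L$ on $[0,1]$, defined by $R_L(g_L(w))=G_L(w)$ for $w\in[d-1,L-c]$, is strictly convex. Moreover, $G_L<0$ on $(d-1,d)$.*

*Proof.* The polynomial $g_L$ vanishes at $0,\dots,d-1$ and equals $1$ at $L-c,\dots,L$. By Rolle's theorem $g_L'$ has $(d-1)+c=j-1$ distinct zeros in $(0,d-1)\cup(L-c,L)$. It is a nonzero polynomial of degree at most $j-1$, so it has no zeros in $[d-1,L-c]$. This proves the claim for $g_L$. The same argument with $j+1$ in place of $j$ proves it for $G_L$.

For real $\gamma$, the polynomial $G_L-\gamma g_L$ takes the values $0$, $-\gamma g_L(d)$ and $1-\gamma$ at $d-1$, $d$ and $L-c$, so it is not constant. It vanishes at $0,\dots,d-1$ and takes a common value at $L-c,\dots,L$. Its derivative has degree at most $j$ and has $j-1$ zeros outside $[d-1,L-c]$, hence at most one zero in that interval.

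So $G_L'/g_L'$ is injective on the interval, and therefore strictly monotone. Thus $R_L$ is strictly convex or strictly concave. We have $0<g_L(d)<1$, $R_L(0)=R_L(g_L(d))=0$ and $R_L(1)=1$. These values force convexity, and then $R_L<0$ on $(0,g_L(d))$. ∎

Now let $L\ge j+2$, and put
$$\theta=\frac{j+1}{L},\qquad \lambda=\frac{d}{j+1}.$$
Let $v$ be the density of $F$ and $u$ the density of its cliques. For $x\in\mathbb X$, the *section* $F\cap[\mathbb X-x]^j$ is a $c$-thick family on $L-1$ objects. Denote its two densities by $v_x$ and $u_x$. Then $v$ and $u$ are the averages of $v_x$ and $u_x$ over $x$. Put
$$y_x=\theta v_x+(1-\theta)u_x .$$
Call $S$ *mixed* if $0<\deg S<j+1$.

**Lemma 4.** *For a $c$-thick family and every $x\in\mathbb X$,*
$$u\le y_x, \tag{4}$$
$$v_x-\lambda y_x\le v-\lambda u. \tag{5}$$
*Equality holds in (4) if and only if no mixed $S\ni x$ has $S-x\in F$. Equality holds in (5) if and only if every mixed $S\ni x$ has $S-x\in F$ and $\deg S=c+1$.*

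*Proof.* Let $S$ be uniform in $[\mathbb X]^{j+1}$. It contains $x$ with probability $\theta$, so
$$y_x-u=\mathsf P(x\in S,\ S-x\in F,\ S\text{ is mixed}).$$
This gives (4) and its equality case.

Deleting a uniformly chosen element of $S$ gives a uniform element of $[\mathbb X]^j$. Deleting $x$ when $x\in S$, and a uniformly chosen element otherwise, gives a uniform element of $[\mathbb X-x]^j$. With square brackets denoting indicators, it follows that
$$v_x-v=\mathsf E\,[x\in S]\Big([S-x\in F]-\frac{\deg S}{j+1}\Big).$$
The integrand vanishes unless $S$ is mixed and contains $x$. For such $S$ it is negative if $S-x\notin F$. Otherwise it is at most $1-\frac{c+1}{j+1}=\lambda$. Hence $v_x-v\le\lambda(y_x-u)$, with the stated equality case. ∎

For $F=F_W$ the pair $(v_x,u_x)$ equals $(g_{L-1},G_{L-1})(w-1)$ when $x\in W$, and $(g_{L-1},G_{L-1})(w)$ when $x\notin W$. In the first case (4) is an equality, and in the second case (5) is. Put $z=g_L-\lambda G_L$. Averaging over $x$, and using these two equalities, we get
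$$(g_L,G_L)(w)=\tfrac wL\,(g_{L-1},G_{L-1})(w-1)+\big(1-\tfrac wL\big)(g_{L-1},G_{L-1})(w), \tag{6}$$
$$\theta g_{L-1}(w)+(1-\theta)G_{L-1}(w)=G_L(w+1), \tag{7}$$
$$g_{L-1}(w)-\lambda G_L(w+1)=z(w). \tag{8}$$
Identity (6) has degree at most $j+2$ and holds for $w=0,\dots,L$. Identities (7) and (8) have degree at most $j+1$ and hold for $w=0,\dots,L-1$. Since $L\ge j+2$, all three hold for every real $w$.

*Proof of Theorem 2.* The cases $v=0$ and $v=1$ are trivial, so let $0<v<1$. We use induction on $L$.

If $L=j+1$, then $u=0$ and $v=\deg\mathbb X/(j+1)\ge(c+1)/(j+1)=g_L(d)$. So $w\ge d$ and $G_L(w)\ge0$. Equality means $\deg\mathbb X=c+1$, that is, $F=F_W$ with $|W|=d$.

Let $L\ge j+2$. Write $v_x=g_{L-1}(w_x)$ with $w_x\in[d-1,L-c-1]$. By induction $u_x\le G_{L-1}(w_x)$, so (7) gives
$$y_x\le G_L(w_x+1). \tag{9}$$

*Step 1: $w\ge d$.* Take $S$ with $\deg S>0$. The section at $x$ is nonempty for every $x\notin S$ and for at least $c+1$ elements of $S$. That makes at least $L-d$ objects. For each of them $w_x\ge d$, because $u_x\ge0$ and $G_{L-1}<0$ on $(d-1,d)$. By (6),
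$$v\ge(1-d/L)\,g_{L-1}(d)=g_L(d).$$

From now on assume $u\ge G_L(w)$, since otherwise there is nothing to prove.

*Step 2: $w_x\ge w-1$ for all $x$.* By (4) and (9),
$$G_L(w)\le u\le y_x\le G_L(w_x+1).$$
Both arguments lie in $[d,L-c]$, where $G_L$ is strictly increasing.

*Step 3: the case $w\le L-c-1$.* By (8), (9) and (5),
$$z(w_x)\le v_x-\lambda y_x\le v-\lambda u\le z(w).$$
By Lemma 3, $z$ is a strictly concave function of $g_L$ on $[d-1,L-c]$. Identity (8) at $L-c-1$ gives $z(L-c-1)=1-\lambda=z(L-c)$. Therefore $z$ is strictly increasing on $[d-1,L-c-1]$, and $w_x\le w$.

Let $\Lambda$ be the affine function that agrees with $R_{L-1}$ at $g_{L-1}(w-1)$ and $g_{L-1}(w)$. Every $v_x$ lies between these two points, so convexity gives
$$u_x\le R_{L-1}(v_x)\le\Lambda(v_x). \tag{10}$$
Averaging over $x$ and using (6), we obtain $u\le\Lambda(v)=G_L(w)$.

*Step 4: the case $L-c-1<w<L-c$.* Put $\rho_L(w)=(1-G_L(w))/(1-g_L(w))$. By Step 2, $v_x\in[g_{L-1}(w-1),1]$. On this interval $R_{L-1}$ lies below its chord, so $1-u_x\ge(1-v_x)\rho_{L-1}(w-1)$. Averaging gives
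$$1-u\ge(1-v)\,\rho_{L-1}(w-1).$$
Since $(1-v)\rho_L(w)=1-G_L(w)$, it remains to show that $\rho_{L-1}(w-1)\ge\rho_L(w)$.

For integer $w$, draw objects one at a time. The $(c+1)$-th object outside $W$ appears at draw $c+1+i$ with probability
$$\tau_i=\binom{c+i}{i}\frac{(L-w)_{c+1}\,(w)_i}{(L)_{c+1+i}},$$
where $(b)_i$ is the falling factorial. Hence $1-g_L=\sum_{i<d}\tau_i$ and $1-G_L=\sum_{i\le d}\tau_i$. By comparison of degrees these identities hold for real $w$, and the same is true with $L-1$ in place of $L$. So $\rho_L(w)=1+\tau_d/\sum_{i<d}\tau_i$.

In the present range all $\tau_i$ are positive, and for $0\le i<d$
$$\frac{\tau_{i+1}}{\tau_i}=\frac{c+i+1}{i+1}\cdot\frac{w-i}{L-c-1-i}.$$
The last fraction exceeds $1$ and its denominator is at least $2$. It therefore increases when $(L,w)$ is replaced by $(L-1,w-1)$. So does every ratio $\tau_d/\tau_i$ with $i<d$, which proves the required inequality.

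*Step 5: equality.* Let $d\le w\le L-c-1$ and $u=G_L(w)$. Then (10) is an equality for every $x$. By strict convexity $w_x\in\{w-1,w\}$, and $u_x=G_{L-1}(w_x)$. Put $W=\{x:w_x=w-1\}$. Comparing the average of $v_x$ with (6) gives $|W|=w$.

By (7) and (8), inequality (4) is an equality for $x\in W$, and (5) is an equality for $x\notin W$. Lemma 4 now shows that for a mixed set $S$ and $x\in S$ we have $S-x\in F$ exactly when $x\notin W$. It also shows that $|S\setminus W|=\deg S=c+1$.

If $T\in F$ and $T'\notin F$ differ by one exchange of elements, then $T\cup T'$ is mixed. Hence $|T\setminus W|=c$ and $|T'\setminus W|=c+1$. Each of the families $F_W$ and $[\mathbb X]^j\setminus F_W$ is connected under exchanges, so membership in $F$ is constant on each of them. Since $0<v<1$, some pair $T,T'$ as above exists. Thus $F=F_W$. The converse was noted after Definition 2. ∎

Theorem 2 can be iterated along the levels of a single family.

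**Definition 3.** *A family $E\subset2^{\mathbb X}$ closed under taking subsets is $c$-thick if, for every $S\notin E$, the number of $x\in S$ with $S-x\in E$ is $0$ or at least $c+1$.*

A union of $c$-thick families is $c$-thick. For any $C\subset\mathbb X$ and any integer $c'\ge c$, the family $\{S:|S\cap C|\le c'\}$ is $c$-thick.

Let $h_{L,j}(w)$ equal $g_{L,j}(w)$ on $[j-c-1,L-c]$, equal $0$ to the left of this interval, and equal $1$ to the right of it. For an integer $w\in[0,L]$ it is the density of $F_W$.

**Theorem 5.** *Let $E$ be $c$-thick, and let $f_j$ be the density of $E\cap[\mathbb X]^j$. If $c<j\le j'\le L$ and $f_j\le h_{L,j}(w)$ for a real $w$, then $f_{j'}\le h_{L,j'}(w)$.*

*Proof.* It suffices to take $j'=j+1$. The family $E\cap[\mathbb X]^j$ is $c$-thick, and every member of $E\cap[\mathbb X]^{j+1}$ is one of its cliques. So $f_{j+1}\le R_L(f_j)$. By Lemma 3, $\max(0,R_L)$ is nondecreasing and maps $h_{L,j}(w)$ to $h_{L,j+1}(w)$. ∎

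*Proof of Theorem 1.* Let $C_a$ be the set of objects that $a$ classifies correctly. Put
$$c=k-\kappa,\qquad c_a=k-\big(n(a,\mathbb X)-s_a\big).$$
The function $m-s(m)=\lceil\frac kL(m+\varepsilon\ell)\rceil$ is nondecreasing, so $c_a\ge c\ge0$. Hence the family
$$E=\bigcup_{a\in A}\{Y:|Y\cap C_a|\le c_a\}$$
is $c$-thick.

For $X\in[\mathbb X]^{\ell+t}$ and $Y=\mathbb X\setminus X$, the condition $n(a,X)\le s_a+t$ is equivalent to $|Y\cap C_a|\le c_a$. The family $E$ does not depend on $t$, and $Q^t_\varepsilon(A)=f_{k-t}$. Likewise, for $|W|=w=m+r$, the condition $|X\cap W|\le s+t+r$ is equivalent to $|Y\setminus W|\le c$. So the right side of (2) is $h_{L,k-t}(w)$, and that of (3) is $h_{L,k}(w)$. Since $k-t>c$, Theorem 5 gives (3). Formula (1) gives equality for heaps.

For the converse take $j=k-1$, so that $d=\kappa-1\ge1$. The assumption $0<h_{L,k}(w)<1$ means $\kappa\le w\le L-c-1$. By Theorem 5, $f_{k-1}=g_L(w')$ for some $w'\in[d-1,w]$. By Theorem 2, $0<G_L(w)=f_k\le G_L(w')$, so $w'=w$ and equality holds in Theorem 2. Thus level $k-1$ of $E$ is some $F_W$, and level $k$ consists of all its cliques. Passing to complements completes the proof. ∎

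Applying Theorem 5 to train samples instead of test samples gives a second exact comparison. This time the extremal set is a single classifier.

**Theorem 6.** *Let $A$ be arbitrary, and let $P(\ell,s)$ be the density of $X\in[\mathbb X]^\ell$ with $\min_{a\in A}n(a,X)\le s$. Let $0\le s<\ell\le\ell'\le L$ and $0\le m_0\le L$ be integers. If $P(\ell,s)\le H_L^{\ell,m_0}(s)$, then $P(\ell',s)\le H_L^{\ell',m_0}(s)$.*

*Proof.* The family $\bigcup_a\{X:n(a,X)\le s\}$ is $s$-thick. Apply Theorem 5 with $c=s$ and $w=L-m_0$. ∎

When all classifiers have $m$ errors, $Q^t_\varepsilon(A)=P(\ell+t,s+t)$. Theorem 6 bounds this number in terms of $P(\ell,s+t)$, provided $s+t<\ell$. So the two theorems together also extrapolate from one threshold to another at a fixed sample size. Each step is sharp, but we do not claim that their composition is.

Letting $L\to\infty$ gives results for independent sampling. In the first of them the bound is the binomial analogue of the formula in [4] for the central slice of a ball.

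**Theorem 7.** *Let $A$ be a countable set of classifiers on a probability space, each with error probability at most $q\in(0,1)$. Let $p(\ell,s)$ be the probability that some classifier makes at most $s$ errors on $\ell$ independent objects. For integers $s,t\ge0$ and $r$,*
$$p(\ell+t,s+t)<\mathsf P\big(\mathrm{Bin}(\ell+t,q)\le s+t+r\big)\ \Longrightarrow\ p(\ell,s)\le\mathsf P\big(\mathrm{Bin}(\ell,q)\le s+r\big).$$

*Proof.* By monotone convergence we may assume that $A$ is finite. Take sets $\mathbb X$ of growing size $L$ in which the frequency of each joint error pattern is within $O(1/L)$ of its probability. All error counts are then at most some $m=qL+O(1)$.

The proof of Theorem 1 used the thresholds $s_a$ only through the inequality $n(a,\mathbb X)-s_a\le m-s$. So it applies with $s_a=s$ for all $a$. As $L\to\infty$, the probabilities in (2) and (3) converge to those in the statement. The strict inequality makes (2) hold for large $L$, and (3) gives the conclusion. ∎

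**Theorem 8.** *Let $\Omega$ be a finite set, and let $Y_p$ contain each of its elements independently with probability $p\in(0,1)$.*

*(a) Let $\mathcal A$ be a nonempty family of subsets of $\Omega$, and let $Z=\max_{D\in\mathcal A}|D\cap Y_p|$. If $\mathsf P(Z\ge d)\le\mathsf P(\mathrm{Bin}(w,p)\ge d)$ for some integers $d\ge1$ and $w\ge0$, then the same inequality holds with any integer $d'\ge d$ in place of $d$.*

*(b) Let $E\subset2^\Omega$ be $c$-thick. If $\mathsf P(Y_p\in E)\le\mathsf P(\mathrm{Bin}(b,p)\le c)$ for some integer $b>c$, then the same inequality holds with any $p'\in(p,1)$ in place of $p$.*

*Proof.* Extend $\Omega$ to a set $\mathbb X$ of size $L\to\infty$. If $j/L\to p$, the trace on $\Omega$ of a uniform element of $[\mathbb X]^j$ converges in law to $Y_p$. For a fixed integer $e\ge0$ and a fixed real $b\ge e$, Stirling's formula gives
$$\binom Lj^{-1}\sum_{i=0}^{e}\binom bi\binom{L-b}{j-i}\ \longrightarrow\ \beta_e(b,p):=\sum_{i=0}^{e}\binom bi p^i(1-p)^{b-i}.$$
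For $b>e$, differentiation in $p$ shows that $\beta_e(b,p)$ is the probability that a $\mathrm{Beta}(e+1,b-e)$ variable exceeds $p$. So it is continuous and strictly decreasing in $b$.

(a) We may assume $w\ge d$, since otherwise $Z<d$ almost surely. Take $j=\lfloor pL\rfloor$, $c=j-d$, and the $c$-thick family $\bigcup_{D\in\mathcal A}\{Y\subset\mathbb X:|Y\setminus D|\le c\}$. For fixed $i\ge0$ its density $f_{j+i}$ tends to $\mathsf P(Z\ge d+i)$.

Fix a real $w'>w$. By Vandermonde's identity, $h_{L,j+i}(w')$ tends to $1-\beta_{d+i-1}(w',p)$ if $w'\ge d+i-1$, and it equals $0$ otherwise. By strict monotonicity, $f_j\le h_{L,j}(w')$ for large $L$. Apply Theorem 5 with $j'=j+d'-d$. Then let $L\to\infty$ and $w'\downarrow w$.

(b) The family $\{Y\subset\mathbb X:Y\cap\Omega\in E\}$ is $c$-thick. Fix a real $b'\in(c,b)$, and take $j=\lfloor pL\rfloor$ and $j'=\lfloor p'L\rfloor$. Then $h_{L,j}(L-b')\to\beta_c(b',p)>\beta_c(b,p)$, so $f_j\le h_{L,j}(L-b')$ for large $L$. Apply Theorem 5. Then let $L\to\infty$ and $b'\uparrow b$. ∎

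Part (a) concerns variables to which the exponential inequalities of [5, 6] apply. It shows that their tails cross each binomial tail with the same $p$ at most once.

Part (b) identifies the extremal curve behind the threshold estimates of [12, 13]. For example, take a linear code with minimum distance greater than $c$, and let $E$ be its correctable erasure patterns. If $S\notin E$ and $S-x\in E$, the codewords supported in $S$ form a one-dimensional space. Deleting any point of their support gives a member of $E$, so $E$ is $c$-thick. Thus no such code has a slower erasure transition, in the sense of (b), than a maximum distance separable code of distance $c+1$.

We finish with the procedure for computing the bound, under the assumptions of Theorem 1 on $m$, $s$ and $\kappa$.

1. Draw $N$ independent random orderings of $\mathbb X$.
2. For each ordering find the least $T\ge0$ such that the set $X$ of the first $\ell+T$ objects satisfies $n(a,X)\le s_a+T$ for some $a\in A$. We always have $T\le\kappa$. The condition is monotone in $T$, so binary search needs $O(\log L)$ minimizations of $n(a,X)-s_a$ over $A$.
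3. Let $t$ be one less than the smallest of the $N$ values. If $t<0$, output $1$.
4. Otherwise take the least $r\ge-m$ for which the right side of (2) is at least $1/2$, and output the right side of (3).

**Theorem 9.** *With probability at least $1-2^{-N}$, the output is an upper bound on $Q_\varepsilon(A)$.*

*Proof.* The value $r$ exists, because the right side of (2) equals $1$ at $r=L-m$. By monotonicity, $\mathsf P(T\le i)=Q^i_\varepsilon(A)$. Let $t^*$ be the least $i$ with $Q^i_\varepsilon(A)>1/2$. All $N$ values exceed $t^*$ with probability less than $2^{-N}$. Outside this event $t<t^*$. Then either $t<0$, or $Q^t_\varepsilon(A)\le1/2$ and Theorem 1 applies. ∎

The number of orderings does not depend on how small $Q_\varepsilon(A)$ is. The procedure can be applied to the whole set $A$, with no union bound over its layers. It can also be applied to each cluster in the splitting and similarity bound of [4], where it replaces the embedding and keeps the gain from protective and prohibitive sets.

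For $r\ge0$, no inequality that uses only the bound $m$ and condition (2) can improve on (3), because a heap attains it. This is the advantage over the inequalities for sampling without replacement in [7–9], which in return cover general bounded losses. The bound is exact in the worst case, not for each individual set $A$. Like the bounds of [2–4], it requires the error vectors on all of $\mathbb X$. We have not evaluated it on real datasets.

## Abstract

We prove an exact extremal inequality for overfitting under binary loss and a uniformly random split of a finite set. Consider any set of classifiers with at most $m$ errors each. Suppose the hypergeometric formula for a heap bounds its probability of overfitting after the train size and the error allowance are both increased by $t$. Then the formula also bounds the original probability of overfitting, and heaps attain this bound. The proof extends the Lovász form of the Kruskal–Katona theorem to families of $j$-sets in which every $(j+1)$-set contains either no member or more than $c$ members. Given the full error vectors, the result turns a few random permutations into a confidence bound on the probability of overfitting, however small that probability is.
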